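# Absence of Spurious Local Minima and Convergence of Online Gradient Training for Wide Split-Complex Neural Networks

Claude

*Autonomous unpublished manuscript*

Convergence theorems for split-complex gradient training lead to stationary points, and leave open whether these points solve the training problem. We answer this question for networks with one hidden layer of split tanh or logistic neurons. If there are at least as many hidden neurons as samples, then for almost every training set each stationary point with nonzero error is a strict saddle. Consequently, from almost every initial weight vector, the online split-complex gradient algorithm either converges to weights with zero error or sends the weights to infinity. As a bound valid in all input dimensions, the required width is optimal up to an additive logarithmic term. For real networks with the same activation functions, no width is sufficient. The main tool is Ax's transcendence theorem for the exponential function.

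## 1. Introduction

Complex-valued neural networks (CVNNs) process signals that carry both amplitude and phase. A nonconstant holomorphic activation function cannot be bounded on the whole plane, so it is common to apply a real sigmoid separately to the real and imaginary parts of each neuron's input [1]. The resulting networks, and the gradient algorithms that train them, are called split-complex.

The batch algorithm was analyzed in [2]. Zhang, Xu, and Wang [3] studied the online split-complex gradient (OSCG) algorithm for a network without hidden neurons. For suitable learning rates they obtained a decreasing error and a vanishing gradient. They deduced convergence of the weights when the stationary points are finite in number, through a lemma that also requires the weights to stay in a compact set. For analytic error functions, the Łojasiewicz inequality makes the finiteness assumption unnecessary [4, 5]. None of these results says whether the limit fits the data.

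For real networks this question has a long history. It was argued in [6, 7] that local minima cease to be an obstacle once the hidden neurons are as numerous as the samples. Ding, Li, and Sun [8] disproved the claim of [7] that all local minima are then global: however wide a real sigmoid network is, nonglobal local minima occur for a set of data of positive measure. Such minima can be produced by duplicating a neuron [9]. The positive results that remain assume nondegeneracy of the stationary point [10], exclude only spurious valleys [11], or require a much larger width and a special initialization [12].

Less is known about CVNNs. Nitta [13] showed that most of the stationary points which a CVNN inherits from a narrower one are saddles. Liu [14] excluded spurious local minima for the quadratic activation and attributed the effect to holomorphy. Split activations are not holomorphic, and a split-complex network is just a real network with tied weights. One might therefore expect it to share the defects of real networks.

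We prove that the classical claim becomes true for split-complex networks. With one hidden neuron per sample, and for almost every training set, the Hessian has a negative eigenvalue at *every* stationary point with nonzero error. There is no restriction on the input dimension and no rank or nondegeneracy assumption on the weights. It follows that almost every run of the OSCG algorithm whose weights do not tend to infinity converges to an exact solution.

The proof starts from a test involving mixed second derivatives, which is known for duplicated neurons in real networks with several outgoing weights [15, 16]. The difficulty is to show that these derivatives never vanish, at any of the implicitly defined stationary points, for one fixed activation function. For this we use Ax's theorem [17]. The use of that theorem to construct derivations follows ideas from the theory of exponential fields; see [18]. The passage from the error surface to the algorithm adapts standard arguments [4, 5, 19, 20].

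Section 2 introduces the network and the algorithm. The results are stated in Section 3 and proved in Section 4. Section 5 compares the complex and real cases on two examples, and Section 6 concludes.

## 2. Network Structure and Learning Method

Consider a CVNN with $L\ge1$ inputs, $n$ hidden neurons, and one output neuron. Superscripts $R$ and $I$ denote real and imaginary parts. For complex vectors, $\mathbf a\cdot\mathbf b=\sum_l a_lb_l$, without conjugation. For $\mathbf z\in\mathbb C^L$ put $\hat{\mathbf z}=(\mathbf z,1)$.

Hidden neuron $j$ has incoming weights and bias $\mathbf a_j=(\mathbf w_j,b_j)\in\mathbb C^{L+1}$, outgoing weight $v_j\in\mathbb C$, and activation function

$$\sigma(U)=f(U^R)+if(U^I).\tag{2.1}$$

The real and imaginary parts of all the weights form a real vector $\theta$.

A training set is a point $(\mathbf z,\mathbf d)=\{\mathbf z^q,d^q\}_{q=1}^Q$ of $\mathbb C^{LQ}\times\mathbb C^Q$. The feature vector of a hidden neuron, the inputs of the output neuron, and the outputs are

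$$\phi(\mathbf a)=\big(\sigma(\mathbf a\cdot\hat{\mathbf z}^q)\big)_{q=1}^Q,\qquad \mathbf S=\sum_{j=1}^n v_j\phi(\mathbf a_j),\qquad O_q=h(S_q^R)+ih(S_q^I).\tag{2.2}$$

The error function is

$$E(\theta)=\sum_{q=1}^QE_q(\theta),\qquad E_q(\theta)=\tfrac12|O_q-d^q|^2.\tag{2.3}$$

Starting from $\theta^0$, the OSCG algorithm computes

$$\theta^{mQ+q}=\theta^{mQ+q-1}-\eta_m\nabla E_q(\theta^{mQ+q-1}),\qquad m\ge0,\quad 1\le q\le Q.\tag{2.4}$$

The following assumptions hold throughout.

**(A1)** The function $f$ is $\tanh t$ or $1/(1+e^{-t})$. The function $h$ is $f$ or the identity.

**(A2)** The learning rates follow the rule $1/\eta_{m+1}=1/\eta_m+N$ of [3], with arbitrary $\eta_0>0$ and $N>0$.

Thus $f$ is a rational function of $e^t$, and it and its derivatives are bounded on $\mathbb R$. Its poles are simple, infinite in number, and lie on the imaginary axis. On $\mathbb R$, the derivative $f'$ is positive and even, and $f''$ vanishes only at $0$.

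Define the back-propagated error $\rho\in\mathbb C^Q$ by

$$\rho_q=\big(h(S_q^R)-d^{q,R}\big)h'(S_q^R)-i\big(h(S_q^I)-d^{q,I}\big)h'(S_q^I).\tag{2.5}$$

Since $h'>0$, we have $\rho=0$ exactly when $E=0$, and $\mathbf d$ is an analytic function of $(\mathbf S,\rho)$. With $\mathbf z$ and $\rho$ held fixed, put

$$g(\mathbf a)=\rho\cdot\phi(\mathbf a),\qquad \mathbf a\in\mathbb C^{L+1}.\tag{2.6}$$

We write $g'$ and $g''$ for the real differentials of this complex-valued function. With $U_q=\mathbf a\cdot\hat{\mathbf z}^q$,

$$g'(\mathbf a)\xi=\sum_{q=1}^Q\rho_q\Big(\alpha_q\,\xi\cdot\hat{\mathbf z}^q+\beta_q\,\overline{\xi\cdot\hat{\mathbf z}^q}\Big),\tag{2.7}$$

where

$$\alpha_q=\tfrac12\big(f'(U_q^R)+f'(U_q^I)\big)>0,\qquad \beta_q=\tfrac12\big(f'(U_q^R)-f'(U_q^I)\big).\tag{2.8}$$

The differential of the error is

$$dE=\operatorname{Re}(\rho\cdot d\mathbf S)=\sum_{j=1}^n\operatorname{Re}\big[g(\mathbf a_j)\,dv_j+v_j\,g'(\mathbf a_j)\,d\mathbf a_j\big].\tag{2.9}$$

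Hence $\theta$ is stationary if and only if

$$g(\mathbf a_j)=0,\qquad \operatorname{Re}\big[v_j\,g'(\mathbf a_j)\big]=0,\qquad j=1,\dots,n.\tag{2.10}$$

A stationary point is a *strict saddle* if the Hessian of $E$ there has a negative eigenvalue. "Analytic" means real analytic, and "null" and "almost every" refer to Lebesgue measure.

## 3. Main Results

We treat the error surface first and the algorithm afterwards. All proofs are in Section 4.

Condition (2.10) constrains only the real part of $v_jg'(\mathbf a_j)$. The first lemma shows that the imaginary part can destabilize a stationary point; compare [15, 16].

**Lemma 3.1.** *Let $\theta$ be a stationary point with $g'(\mathbf a_j)\ne0$ for all $j$. If $\phi(\mathbf a_1),\dots,\phi(\mathbf a_n)$ are linearly dependent over $\mathbb C$, or if some $v_j$ is zero, then $\theta$ is a strict saddle.*

To verify the hypothesis on $g'$ we need the following published result.

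**Lemma 3.2** (Ax [17, Theorem 3]). *Let $K$ be a field of characteristic zero, and let $\mathcal D$ be a set of derivations of $K$ with common kernel $C$. Let $y_1,\dots,y_r\in K$ be linearly independent over $\mathbb Q$ modulo $C$. Let $u_1,\dots,u_r\in K\setminus\{0\}$ satisfy $Du_l=u_lDy_l$ for all $l$ and all $D\in\mathcal D$. Then*

$$\operatorname{trdeg}_C C(y_1,\dots,y_r,u_1,\dots,u_r)\ \ge\ r+\operatorname{rank}\,(Dy_l)_{D\in\mathcal D,\ l\le r}.\tag{3.1}$$

The inputs occur twice in (2.7): as explicit factors and inside the activation functions. The next lemma will let us vary the two occurrences separately.

**Lemma 3.3.** *Let $\mathcal M\subset\mathbb R^p$ be open and connected, and let $K$ be the field of fractions of the real-valued analytic functions on $\mathcal M$. Let $X_1,\dots,X_M$ be such functions, and let $\partial$ be differentiation in a fixed direction. Then there is an $\mathbb R$-linear derivation $\Delta$ of $K$ that annihilates the coordinate functions and satisfies*

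$$(\partial+\Delta)e^{X_\nu}=e^{X_\nu}\Delta X_\nu,\qquad \nu=1,\dots,M.\tag{3.2}$$

This leads to the central step of the paper.

**Theorem 3.4.** *For almost every training set, the following holds for every $n$. If $\theta$ is a stationary point with $E(\theta)>0$, then $g'(\mathbf a)\ne0$ for all $\mathbf a\in\mathbb C^{L+1}$.*

Together with Lemma 3.1, it gives our main result on the error surface.

**Theorem 3.5.** *For almost every training set, the following statements hold.*

*(i) If $n\ge Q$, every stationary point with positive error is a strict saddle. In particular, every local minimum has zero error.*

*(ii) For arbitrary $n$, a stationary point with positive error is a strict saddle whenever its feature vectors are linearly dependent over $\mathbb C$ or one of its outgoing weights vanishes.*

Two further lemmas connect this with the algorithm. Neither assumes bounded weights or finitely many stationary points.

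**Lemma 3.6.** *For every training set and every $\theta^0$, either $\|\theta^k\|\to\infty$ or $\theta^k$ converges to a stationary point of $E$.*

**Lemma 3.7.** *For almost every training set, the initial vectors $\theta^0$ for which $\theta^k$ converges to a strict saddle form a null set.*

We can now state the convergence theorem.

**Theorem 3.8.** *Let $n\ge Q$. For almost every training set and almost every $\theta^0$, either $\|\theta^k\|\to\infty$, or there is $\theta^*$ such that*

$$\lim_{k\to\infty}\theta^k=\theta^*,\qquad E(\theta^*)=0.\tag{3.3}$$

*In the second case there is $c>0$ such that, for all large $m$,*

$$E(\theta^{(m+1)Q})\le(1-c\eta_m)E(\theta^{mQ}).\tag{3.4}$$

*Moreover, for almost every training set, each zero of $E$ has a neighborhood from which the second case always occurs when $\eta_0$ is small enough.*

If $h$ is the identity, $n\ge Q$, and the inputs are distinct, then $E$ has zeros. Indeed, choose $\mathbf w$ so that the numbers $(\mathbf w\cdot\mathbf z^q)^R$ are distinct. As functions of real $b$, the components of $\phi(\mathbf w,b)$ continue meromorphically with poles on different vertical lines. They are therefore independent, and the feature vectors span $\mathbb C^Q$. If $h=f$ and a target lies outside the range of the output neuron, then $E$ has no zeros, so the first alternative cannot be omitted in general.

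The last theorem shows that the width cannot be reduced much.

**Theorem 3.9.** *Let $k$ be a positive integer with $n\le k^L$ and $Q\ge n+20kL$. There is a nonempty open set of training sets for which $E$ has a local minimum with positive error and positive definite Hessian. For small $\eta_0$, the OSCG algorithm converges to this minimum from all nearby initial vectors. If also $n\ge2\lceil Q/L\rceil$, the open set can be chosen so that $\min E=0$.*

For $k=2$ and $L=\lceil\log_2Q\rceil$, this gives spurious local minima at width

$$n=Q-40\lceil\log_2Q\rceil\tag{3.5}$$

for all large $Q$. For fixed $L\ge3$ it gives them at width $Q-O(Q^{1/L})$.

## 4. Proofs

*Proof of Lemma 3.1.* If the Hessian $H$ is positive semidefinite and $u^THu=0$, then $Hu=0$. It therefore suffices to find a line through $\theta$ along which $E$ is constant and $\nabla E$ has a nonzero derivative at $\theta$.

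Suppose $\sum_jc_j\phi(\mathbf a_j)=0$ with, say, $c_1\neq0$. After multiplying all $c_j$ by $i$ if necessary, we have $\operatorname{Re}[c_1g'(\mathbf a_1)]\ne0$. Replace each $v_j$ by $v_j+\tau c_j$, where $\tau\in\mathbb R$. Then $\mathbf S$, $\rho$, $g$, and $E$ do not change. By (2.9) and (2.10), the differential of $E$ with respect to $\mathbf a_1$ becomes $\tau\operatorname{Re}[c_1g'(\mathbf a_1)]$, as required.

If $v_1=0$, replace $\mathbf a_1$ by $\mathbf a_1+\tau\xi$, where $g'(\mathbf a_1)\xi\ne0$. Again $\mathbf S$ does not change, and the coefficient $g(\mathbf a_1+\tau\xi)$ of $dv_1$ in (2.9) has a nonzero derivative at $\tau=0$. □

*Proof of Lemma 3.3.* All derivations in this proof are $\mathbb R$-linear. For a derivation $D$ of $K$ and an analytic function $X$, put

$$\varepsilon_D(X)=e^{-X}De^X-DX.\tag{4.1}$$

This expression is additive, hence $\mathbb Q$-linear, in $X$, and it vanishes for constant $X$. It is $K$-linear in $D$, and it vanishes when $D$ is a partial derivative.

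Condition (3.2) says that $\varepsilon_\Delta(X_\nu)=-\partial X_\nu$. It is enough to arrange this for a maximal subfamily $y_1,\dots,y_r$ of the $X_\nu$ that is $\mathbb Q$-linearly independent modulo constants. If $r=0$, take $\Delta=0$.

Let $\mathcal W\subset K^{2r}$ be the space of vectors $(Dy_l,De^{y_l})_{l\le r}$, where $D$ runs over all derivations of $K$. In characteristic zero, every derivation from a subfield into $K$ extends to $K$. Hence

$$\dim_K\mathcal W=\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r}).\tag{4.2}$$

The assignment $D\mapsto(\varepsilon_D(y_l))_{l\le r}$ induces a $K$-linear map $\mathcal W\to K^r$. Let $\mathcal D$ be the set of all derivations with $\varepsilon_D(y_l)=0$ for every $l$. The kernel of the induced map has dimension $\operatorname{rank}(Dy_l)_{D\in\mathcal D,\,l\le r}$.

The set $\mathcal D$ contains the partial derivatives, so its common kernel is $\mathbb R$. By Lemma 3.2 and (4.2), the map $\mathcal W\to K^r$ is onto. Choose $D$ with $\varepsilon_D(y_l)=-\partial y_l$ for all $l$. If $t_1,\dots,t_p$ are the coordinates, then

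$$\Delta=D-\sum_{l=1}^p(Dt_l)\frac{\partial}{\partial t_l}$$

has the required properties. □

*Proof of Theorem 3.4.* A countable union of null sets is null, so we may fix $n$. The quadruples $(\mathbf z,\mathbf d,\theta,\mathbf a)$ with

$$\nabla E(\theta)=0,\qquad\rho\ne0,\qquad g'(\mathbf a)=0\tag{4.3}$$

form an analytic subset of an open set. This subset is a countable union of analytic submanifolds [21]. Suppose that its projection to the space of training sets is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. Thus (4.3) has a solution $(\theta,\mathbf a)$ depending analytically on $(\mathbf z,\mathbf d)$ in a nonempty open set. We derive a contradiction in four steps.

*Step 1: Coordinates on the family.* After shrinking the open set, we may assume the following open and dense condition.

**(G)** Any $L+1$ or fewer of the vectors $\hat{\mathbf z}^q$ are linearly independent over $\mathbb C$. If $L=1$, then $\big((z^q-z^r)/(z^{q'}-z^r)\big)^2\notin\mathbb R$ for all distinct $q,q',r$.

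We may also assume that the differential of $\mathbf d\mapsto\rho$ along the family has constant real rank $k$. By the rank theorem, after further shrinking there are analytic coordinates $(\mathbf z,\mathbf x,\mathbf s)$, ranging over a box, in which $\rho$ depends only on $(\mathbf z,\mathbf x)$. Here $\mathbf x$ consists of $k$ of the $2Q$ real components of $\rho$, and $\mathbf s\in\mathbb R^{2Q-k}$. The function $g$ is then also independent of $\mathbf s$.

The real vector space

$$\mathcal N(\mathbf z,\mathbf x)=\Big\{\mathbf y\in\mathbb C^Q:\ \operatorname{Re}\Big(\frac{\partial\rho}{\partial x_l}\cdot\mathbf y\Big)=0\ \text{ for }l=1,\dots,k\Big\}\tag{4.4}$$

has dimension $2Q-k$. Differentiate $g(\mathbf a_j)=0$ with respect to $x_l$, multiply by $v_j$, and take real parts. The term containing $g'(\mathbf a_j)$ vanishes by (2.10). Summing over $j$ gives $\mathbf S\in\mathcal N(\mathbf z,\mathbf x)$.

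For fixed $(\mathbf z,\mathbf x)$, the map $\mathbf s\mapsto\mathbf d$ is an immersion. Since $\mathbf d$ is a function of $(\mathbf S,\rho)$, the map $\mathbf s\mapsto\mathbf S$ is an immersion too. Its values therefore fill an open subset of $\mathcal N(\mathbf z,\mathbf x)$.

Choose $2Q-k$ values of $\mathbf s$ for which the vectors $\mathbf S$ form a basis of $\mathcal N$ at one point $(\mathbf z,\mathbf x)$, and hence on a ball $\mathcal M$ around it. Collect the hidden neurons of all these networks in one list $(v_j,\mathbf a_j)$, $1\le j\le J$. The list is empty if $k=2Q$. Let $\mathbf a_0=(\mathbf w_0,b_0)$ be the function $\mathbf a$ at any fixed value of $\mathbf s$. These are analytic functions on $\mathcal M$ with the following properties at each point.

**(P1)** $g(\mathbf a_j)=0$ and $\operatorname{Re}[v_jg'(\mathbf a_j)]=0$ for $1\le j\le J$.

**(P2)** If $\mathbf r\in\mathbb C^Q$ has zero $\mathbf x$-components and $\operatorname{Re}[v_j\,\mathbf r\cdot\phi(\mathbf a_j)]=0$ for $1\le j\le J$, then $\mathbf r=0$.

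**(P3)** $g'(\mathbf a_0)=0$.

To see (P2), note that $\mathbf r$ annihilates $\mathcal N$. It is thus a real combination of the vectors $\partial\rho/\partial x_l$, and the coefficients are its $\mathbf x$-components.

From now on, $U_q$, $\alpha_q$, and $\beta_q$ refer to $\mathbf a_0$. Consider the two vectors

$$(\rho_q\alpha_q)_{q=1}^Q,\qquad(\bar\rho_q\beta_q)_{q=1}^Q.\tag{4.5}$$

The first is nonzero. Shrink $\mathcal M$ so that each of the functions $\rho_q$, $U_q$, $\beta_q$, $\|\mathbf w_0\|^2$, and each $2\times2$ minor of (4.5), is either identically zero or nowhere zero.

*Step 2: Varying the inputs while $\rho$ stays fixed.* For $\zeta=(\zeta^1,\dots,\zeta^Q)\in\mathbb C^{LQ}$, let $\partial_\zeta$ be the real directional derivative in the variable $\mathbf z$, at fixed $\mathbf x$. Apply Lemma 3.3 to $\partial_\zeta$ and to the real and imaginary parts of all $U_{jq}=\mathbf a_j\cdot\hat{\mathbf z}^q$, $0\le j\le J$. We do this for $\zeta$ in a real basis and extend by linearity.

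Put $D=\partial_\zeta+\Delta$, and let derivations act on complex-valued functions through their real and imaginary parts. Write $\xi_j=\Delta\mathbf a_j$. Since $\Delta\mathbf z=0$, we have $\Delta U_{jq}=\xi_j\cdot\hat{\mathbf z}^q$. The functions $f$ and $f'$ are rational in $e^t$, so (3.2) gives

$$D\mathbf z=\zeta,\qquad D\mathbf x=0,\qquad D\big[f^{(r)}(U_{jq}^R)\big]=f^{(r+1)}(U_{jq}^R)\,(\xi_j\cdot\hat{\mathbf z}^q)^R\tag{4.6}$$

for $r=0,1$. The same formula holds with $I$ in place of $R$.

Applying $D$ to $g(\mathbf a_j)=0$, for $j\ge1$, yields

$$(D\rho)\cdot\phi(\mathbf a_j)+g'(\mathbf a_j)\xi_j=0.$$

By (P1), $\operatorname{Re}[v_j(D\rho)\cdot\phi(\mathbf a_j)]=0$. Property (P2) applies at every point where the denominators involved are nonzero. Hence

$$D\rho=0.\tag{4.7}$$

Fix a point of $\mathcal M$ at which the denominators of $\xi_0$, for $\zeta$ in the chosen basis, are nonzero. Below we apply $D$ to identities valid on $\mathcal M$ and evaluate the results at this point. There, $\xi_0=\xi(\zeta)\in\mathbb C^{L+1}$ is a real-linear function of $\zeta$. We write vectors of $\mathbb C^{L+1}$ as $\xi=(\xi_w,\xi_b)$ and put

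$$A(\zeta)=\sum_q\rho_q\alpha_q\zeta^q,\qquad B(\zeta)=\sum_q\bar\rho_q\beta_q\zeta^q.\tag{4.8}$$

*Step 3: The vectors (4.5) are linearly independent over $\mathbb C$.* For a constant vector $\xi'$, apply $D$ to $g'(\mathbf a_0)\xi'=0$. By (2.7), (4.6), and (4.7),

$$g''(\mathbf a_0)[\xi(\zeta),\xi']=-\xi'_w\cdot A(\zeta)-\overline{\xi'_w\cdot B(\zeta)}.\tag{4.9}$$

In the present case, $(A,B)$ takes every value in $\mathbb C^{2L}$. The range of the map $\xi\mapsto g''(\mathbf a_0)[\xi,\cdot\,]$ thus contains all real-linear maps $\mathbb C^{L+1}\to\mathbb C$ that vanish on the bias directions. These form a space of real dimension $4L$, while the range has dimension at most $2L+2$.

Hence $L=1$, and the range equals this four-dimensional space. Then $g''(\mathbf a_0)[\xi,\xi']=0$ for every $\xi$ and every bias direction $\xi'$. By symmetry of $g''$, the two real bias directions lie in the kernel of the map. Its rank is therefore at most $2$, a contradiction.

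*Step 4: The vectors (4.5) are linearly dependent.* Now, throughout $\mathcal M$,

$$\bar\rho_q\beta_q=\mu\rho_q\alpha_q,\qquad q=1,\dots,Q,\tag{4.10}$$

where the function $\mu$ is identically zero or nowhere zero. Put

$$\mathcal I=\{q:\rho_q\ne0\},\qquad\mathcal I'=\{q\in\mathcal I:U_q\ne0\},\qquad\mathcal V=\{\xi(\zeta):\zeta\in\mathbb C^{LQ}\}.$$

The complex-linear part of (P3) reads

$$\sum_{q\in\mathcal I}\rho_q\alpha_q\hat{\mathbf z}^q=0.\tag{4.11}$$

Applying $D$ gives

$$\sum_{q\in\mathcal I}\rho_q\,\pi_q(\xi(\zeta))\,\hat{\mathbf z}^q=-(A(\zeta),0),\tag{4.12}$$

where

$$\pi_q(\xi)=\tfrac12\big[f''(U_q^R)(\xi\cdot\hat{\mathbf z}^q)^R+f''(U_q^I)(\xi\cdot\hat{\mathbf z}^q)^I\big].$$

The right side of (4.12) fills a space of real dimension $2L$. The numbers $\pi_q$ are real and vanish when $U_q=0$. These facts, together with (G) and (4.11), show that

$$|\mathcal I|\ge L+2,\qquad|\mathcal I'|\ge2L,\qquad\operatorname{codim}_{\mathbb R}\mathcal V\le2.\tag{4.13}$$

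By (4.10), $|\beta_q|/\alpha_q=|\mu|$ for $q\in\mathcal I$. Let $\epsilon_q$ be the sign of $\beta_q$, with $\epsilon_q=1$ if $\mu=0$. Then

$$\left(\frac{f'(U_q^R)}{f'(U_q^I)}\right)^{\epsilon_q}=\frac{1+|\mu|}{1-|\mu|},\qquad q\in\mathcal I.\tag{4.14}$$

Define

$$c_q=\epsilon_q\left(\frac{f''(U_q^R)}{f'(U_q^R)}+i\,\frac{f''(U_q^I)}{f'(U_q^I)}\right),\qquad\lambda_q(\xi)=\operatorname{Re}(c_q\,\xi\cdot\hat{\mathbf z}^q).$$

For $q\in\mathcal I$, we have $c_q\ne0$ exactly when $q\in\mathcal I'$. Take the logarithmic derivative of (4.14), first with $D$ and then with the ordinary derivative $\partial_\zeta$. This gives two statements:

$$\lambda_q(\xi)\ \text{ is independent of }q\in\mathcal I,\quad\text{for each }\xi\in\mathcal V;\tag{4.15}$$

$$\lambda_q(\partial_\zeta\mathbf a_0)+\operatorname{Re}(c_q\,\mathbf w_0\cdot\zeta^q)\ \text{ is independent of }q\in\mathcal I,\quad\text{for each }\zeta.\tag{4.16}$$

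If $\mu=0$, the quantities in both statements are zero. Three cases remain.

*(a) $\mathbf w_0=0$.* All $U_q$ equal $b_0$, and $b_0\ne0$ because $\mathcal I'$ is nonempty. The $\alpha_q$ are equal, and the $c_q$ have a common value $c\ne0$. By (4.11), $\sum_q\rho_q\hat{\mathbf z}^q=0$, so the left side of (4.12) depends only on $\xi_w$. Consequently $\xi_w$ takes every value in $\mathbb C^L$ as $\xi$ ranges over $\mathcal V$. But (4.15) gives $\operatorname{Re}[c\,\xi_w\cdot(\mathbf z^q-\mathbf z^r)]=0$ for $q,r\in\mathcal I$. This is impossible, since the inputs are distinct.

*(b) $\mathbf w_0\ne0$ and $\mu\ne0$.* Here $\beta_q\ne0$ on $\mathcal I$, so $\mathcal I'=\mathcal I$. The numbers $\operatorname{Re}(c_q\mathbf w_0\cdot\zeta^q)$, $q\in\mathcal I$, can be prescribed arbitrarily. By (4.16), the map $\xi\mapsto(\lambda_q(\xi))_{q\in\mathcal I}$ is onto $\mathbb R^{\mathcal I}$ modulo the constant vectors. By (4.15), this quotient map vanishes on $\mathcal V$. Thus $|\mathcal I|-1\le2$, and (4.13) forces $L=1$ and, say, $\mathcal I=\{1,2,3\}$. Equation (4.11) gives

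$$\frac{z^1-z^3}{z^2-z^3}=-\frac{\rho_2\alpha_2}{\rho_1\alpha_1}.$$

By (4.10), each $\mu\rho_q^2$ is real. The square of the displayed ratio is therefore real, contrary to (G).

*(c) $\mathbf w_0\ne0$ and $\mu=0$.* Now (4.16) shows that $\xi\mapsto(\lambda_q(\xi))_{q\in\mathcal I'}$ is onto $\mathbb R^{\mathcal I'}$, and (4.15) shows that it vanishes on $\mathcal V$. By (4.13), $L=1$ and, say, $\mathcal I'=\{1,2\}$. Since $|\mathcal I|\ge3$, we may assume $U_3=0$. Hence

$$\frac{z^1-z^3}{z^2-z^3}=\frac{U_1}{U_2}.$$

For $q=1,2$, the equation $\beta_q=0$ means $|U_q^R|=|U_q^I|$, so $U_q^2$ is purely imaginary. The square of the ratio is again real, contrary to (G).

Every case is contradictory, which proves the theorem. □

*Proof of Theorem 3.5.* Part (ii) follows from Theorem 3.4 and Lemma 3.1. At a stationary point with $\rho\ne0$, condition (2.10) places all feature vectors in the hyperplane $\{\mathbf y:\rho\cdot\mathbf y=0\}$, of complex dimension $Q-1$. If $n\ge Q$, they are dependent, which gives (i). □

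*Proof of Lemma 3.6.* Write $\theta_m=\theta^{mQ}$ and $\gamma_m=\|\nabla E(\theta_m)\|$. Put $t_m=1+\sum_{l\le m}\eta_l$, so that $t_m=O(\log m)$.

We first bound $\mathbf v=(v_1,\dots,v_n)$. If $h=f$, the gradient of $E_q$ with respect to $\mathbf v$ is bounded. If $h$ is the identity, an update has the form

$$\mathbf v\mapsto(\mathrm{Id}-\eta_m\bar\varphi\varphi^T)\mathbf v+\eta_md^q\bar\varphi,$$

where the vector $\varphi$ of hidden outputs is bounded. The matrix here has norm at most $1$ for large $m$. In both cases $\|\mathbf v\|\le Ct_m$ during cycle $m$.

On the convex set $\{\|\mathbf v\|\le Ct_m\}$, the first and second derivatives of each $E_q$ are $O(t_m^2)$. The displacement within a cycle therefore tends to zero, and

$$\theta_{m+1}-\theta_m=-\eta_m\big(\nabla E(\theta_m)+e_m\big),\qquad\|e_m\|=O(\eta_mt_m^4).\tag{4.17}$$

For large $m$ we have $\|e_m\|\le\sqrt{\eta_m}$, and $\eta_m\|\nabla^2E\|\le1$ on that set. Taylor's formula gives

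$$E(\theta_{m+1})\le E(\theta_m)-\tfrac12\eta_m\gamma_m^2+\tfrac12\eta_m^2.$$

Put $V_m=E(\theta_m)+2\eta_m/N$. For large $m$, (A2) gives $\eta_m-\eta_{m+1}\ge N\eta_m^2/2$, and so

$$V_m-V_{m+1}\ge\tfrac14\eta_m(\gamma_m+\sqrt{\eta_m})^2.\tag{4.18}$$

Suppose that $\|\theta^k\|$ does not tend to infinity. Then $\{\theta_m\}$ has an accumulation point $\theta^*$, and $W_m=V_m-E(\theta^*)$ eventually decreases strictly to zero.

The Łojasiewicz inequality for analytic functions (see [4, 21]) provides a ball around $\theta^*$ and an exponent $\vartheta\in[1/2,1)$ such that $|E-E(\theta^*)|^\vartheta\le C\|\nabla E\|$ on the ball. When $\theta_m$ is in this ball and $m$ is large, it follows that $W_m^\vartheta\le C'(\gamma_m+\sqrt{\eta_m})$. By concavity and (4.18),

$$W_m^{1-\vartheta}-W_{m+1}^{1-\vartheta}\ge c\,\eta_m(\gamma_m+\sqrt{\eta_m})\ge c\,\|\theta_{m+1}-\theta_m\|.\tag{4.19}$$

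Start at a large index at which $\theta_m$ is close to $\theta^*$. Summing (4.19) shows inductively that the sequence stays in the ball and has finite length. Hence $\theta^k\to\theta^*$. Also $\sum\eta_m\gamma_m<\infty$ while $\sum\eta_m=\infty$, so $\nabla E(\theta^*)=0$. □

*Proof of Lemma 3.7.* The Jacobian determinant $\det(\mathrm{Id}-\eta_m\nabla^2E_q)$ of one update is analytic in the weights and the data. At a point with $\mathbf v=0$ and $d^q=O_q$, the only possibly nonzero eigenvalue of $\nabla^2E_q$ is

$$h'(0)^2\sum_j|\sigma(\mathbf a_j\cdot\hat{\mathbf z}^q)|^2.$$

For suitable biases this differs from $1/\eta_m$, so the determinant is not identically zero. By Fubini's theorem, for almost every training set each of the countably many update maps is a local diffeomorphism outside a null set. Such a map pulls null sets back to null sets. Fix a training set with this property.

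Let $T_m$ be the map performed by cycle $m$. On bounded sets,

$$T_m=\mathrm{Id}-\eta_m\nabla E+O(\eta_m^2)\quad\text{in the }C^1\text{ norm}.\tag{4.20}$$

Let $\theta^*$ be a strict saddle with Hessian $H$. Let $\mathcal U$ be the sum of the eigenspaces of $H$ with negative eigenvalues, and let $-\lambda$ be the largest of these eigenvalues. There are a closed ball $\mathcal B$ around $\theta^*$ and an index $m_0$ with the following property. For $m\ge m_0$ we have $\eta_m\|H\|\le1$, and $T_m$ transforms the difference $\delta$ of two points of $\mathcal B$ into

$$\delta'=(\mathrm{Id}-\eta_mH+\eta_mR)\delta,\qquad\|R\|\le\lambda/4.$$

Split $\delta=\delta_1+\delta_2$ along $\mathcal U\oplus\mathcal U^\perp$. If $\|\delta_2\|\le\|\delta_1\|$, then

$$\|\delta_2'\|\le(1+\eta_m\lambda/2)\|\delta_1\|\le\|\delta_1'\|.\tag{4.21}$$

For $m_1\ge m_0$, consider the closed set of points whose orbits under $T_{m_1},T_{m_1+1},\dots$ remain in $\mathcal B$. Since $\prod(1+\eta_m\lambda/2)=\infty$, inequality (4.21) shows that this set meets each translate of $\mathcal U$ in at most one point. It is therefore null, and so is its preimage under the first $m_1$ cycles.

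The interiors of countably many such balls cover all strict saddles. A sequence converging to a strict saddle eventually remains in one of them. Taking the union over the balls and over $m_1$ finishes the proof. □

*Proof of Theorem 3.8.* The alternative between divergence and (3.3) follows from Theorem 3.5(i) and Lemmas 3.6 and 3.7.

By the theorems of Sard and Fubini, for almost every training set $\mathbf d$ is a regular value of $\theta\mapsto(O_q)_{q=1}^Q$. Near any zero of $E$ we then have

$$\|\nabla E\|\ge c\sqrt E,\qquad\|\nabla E_q\|\le C\sqrt E,$$

and $\sqrt E$ is Lipschitz. For small $\eta_m$, a cycle starting at a nearby point $\theta$ moves by $O(\eta_m\sqrt{E(\theta)})$. Hence

$$T_m(\theta)=\theta-\eta_m\nabla E(\theta)+O\big(\eta_m^2\sqrt{E(\theta)}\big).\tag{4.22}$$

Taylor's formula now gives (3.4).

By (3.4), the displacement in a cycle is at most a constant times the decrease of $\sqrt E$. If $\eta_0$ is small, a run starting close enough to the zero therefore stays in this neighborhood and has finite length. Its error tends to zero because $\sum\eta_m=\infty$. □

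*Proof of Theorem 3.9.* We use the following fact.

**(I)** If $\ell_1,\ell_2,\dots$ are finitely many nonzero, pairwise nonproportional linear forms on $\mathbb R^p$, then the functions $P\,f^{(r)}(\ell_\nu)$, with $P$ a monomial and $r\ge0$, are linearly independent over $\mathbb C$.

Indeed, continue a vanishing combination to $\mathbb C^p$. Fix $\nu$, and let $r$ be the largest order with a nonzero polynomial coefficient. The function $f^{(r)}(\ell_\nu)$ has poles of order $r+1$ on infinitely many parallel hyperplanes. At general points of these hyperplanes, the terms belonging to the other forms are holomorphic. The coefficient must vanish on all these hyperplanes, so it is zero, a contradiction.

We begin with one complex input $t$. Choose $\omega_1,\dots,\omega_k$ with distinct arguments in $(0,\pi/2)$. The $2k$ forms $(\omega_\nu t)^R$ and $(\omega_\nu t)^I$ on $\mathbb C=\mathbb R^2$ are pairwise nonproportional. The corresponding functions in (I) with $\deg P\le r\le2$ number $20k$, and they are independent on some set $T$ of $20k$ points.

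We can therefore choose complex numbers $\kappa_t$, $t\in T$, so that the functional $\psi\mapsto\sum_t\kappa_t\psi(t)$ takes prescribed values on these functions. Prescribe $0$ when $r\le1$. When $r=2$, prescribe $\int_{|t|<1}P$ for the forms $(\omega_\nu t)^R$ and $-i\int_{|t|<1}P$ for the forms $(\omega_\nu t)^I$. Then the function

$$g_0(\omega,b)=\sum_{t\in T}\kappa_t\,\sigma(\omega t+b)$$

satisfies, at each point $(\omega_\nu,0)$,

$$g_0=0,\qquad g_0'=0,\qquad g_0''[\xi,\xi]=\int_{|t|<1}|\xi_wt+\xi_b|^2.\tag{4.23}$$

Following the product construction of [22], place a copy of $T$ on each coordinate axis of $\mathbb C^L$. Give these $20kL$ samples the coefficients $\rho_q=\tau\kappa_t$, where $\tau>0$. Give all other samples the coefficient $\rho_q=0$. Then

$$g(\mathbf w,b)=\tau\sum_{l=1}^Lg_0(w_l,b).\tag{4.24}$$

At each of the $k^L$ points with $\mathbf w\in\{\omega_1,\dots,\omega_k\}^L$ and $b=0$, we have $g=0$ and $g'=0$, and $g''$ is real and positive definite. Let $\mathbf a_1,\dots,\mathbf a_n$ be $n$ of these points, and put $v_j=1$.

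By (I), the functions $\mathbf z\mapsto\sigma(\mathbf w_j\cdot\mathbf z)$ are linearly independent. At least $n$ inputs remain to be chosen, and we choose them so that $\phi(\mathbf a_1),\dots,\phi(\mathbf a_n)$ are independent. Finally, determine the targets from (2.5).

The resulting weight vector $\theta^*$ is stationary by (2.10), and its error is positive. Its Hessian is the quadratic form

$$\sum_q\Big[p_q(\delta S_q^R)^2+\tilde p_q(\delta S_q^I)^2\Big]+\sum_jg''(\mathbf a_j)[\delta\mathbf a_j,\delta\mathbf a_j].\tag{4.25}$$

Here $\delta\mathbf S$ is the first variation of $\mathbf S$, while $p_q=h'(S_q^R)^2+O(\tau)$ and $\tilde p_q=h'(S_q^I)^2+O(\tau)$ are positive for small $\tau$. The form can vanish only if all $\delta\mathbf a_j=0$ and $\sum_j\delta v_j\,\phi(\mathbf a_j)=0$. It is thus positive definite. By the implicit function theorem, such a minimum with positive error exists for all nearby training sets.

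On a small ball around this minimum, and for small $\eta_0$, (4.20) gives

$$\|T_m(\theta)-\theta^*\|\le(1-c\eta_m)\|\theta-\theta^*\|+C\eta_m^2.$$

For sufficiently small $\eta_0$ the ball is invariant, and every run starting in it converges to $\theta^*$.

It remains to attain zero error when $n\ge2\lceil Q/L\rceil$. We use a variant of Baum's construction [23]. Pass to an open subset on which (G) holds, and divide the samples into $\lceil Q/L\rceil$ groups of size at most $L$. For each group, choose $\mathbf a$ so that $\mathbf a\cdot\hat{\mathbf z}^q$ vanishes on the group and has nonzero real and imaginary parts elsewhere.

Two neurons produce the vector $\phi(M\mathbf a+\xi)-\phi(M\mathbf a)$. As $M\to\infty$, its differential at $\xi=0$ tends to $\xi\mapsto f'(0)\,\xi\cdot\hat{\mathbf z}^q$ on the group and to zero elsewhere. For large $M$, the sum of these vectors, with a separate $\xi$ for each group, is a submersion at the origin and has value zero there. The attainable vectors $\mathbf S$ thus include a neighborhood of $0$. By scaling $\mathbf v$, they fill $\mathbb C^Q$. For small $\tau$, the real and imaginary parts of our targets, and of all nearby targets, lie in the open range of $h$. Hence $\min E=0$. □

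## 5. Examples

Two exact examples show where the complex and real cases differ. In both, $h$ is the identity. If $\theta^*$ is stationary, with output $\mathbf S^*$ and associated function $g$, then $\rho\cdot\mathbf S^*=0$. Expanding the square gives

$$E(\theta)-E(\theta^*)=\sum_{j=1}^n\operatorname{Re}\big[v_j\,g(\mathbf a_j)\big]+\tfrac12\|\mathbf S-\mathbf S^*\|^2.\tag{5.1}$$

**Example 5.1** (exceptional complex data). Take the unperturbed training set from the proof of Theorem 3.9, with $k=1$ and one neuron $\mathbf a^*$. Replace this neuron by $n$ copies, each with outgoing weight $1/n$. At $\mathbf a^*$, both $g$ and $g'$ vanish, and $g''$ is real and positive definite. Every term of (5.1) is therefore nonnegative nearby. We obtain a local minimum with positive error at every width, so "almost every" cannot be replaced by "every" in Theorem 3.5. By that theorem, almost every perturbation of the data destroys all such minima when $n\ge Q$.

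**Example 5.2** (real networks; compare [8, 9]). Consider the real network $\sum_jv_jf(w_jx+b_j)$. By (I), the six functions $x^pf^{(r)}(x)$, $0\le p\le r\le2$, are independent on some six inputs. As above, we can choose real targets so that the one-neuron network with $v=1$ and $(w,b)=(1,0)$ has a nondegenerate local minimum with positive error, at which $g''$ is positive definite.

This minimum persists for all nearby data. Now $v$ and $g$ are real, so stationarity itself forces $g=0$ and $g'=0$ at the perturbed neuron, while $g''$ stays positive definite. Split that neuron into $n$ equal copies. By (5.1), the result is a local minimum with positive error. This works for every $n$, on one fixed open set of training sets.

In the real case, stationarity preserves the equation $g'=0$ that keeps duplicated neurons stable. In the split-complex case it preserves only half of that equation, and Theorem 3.4 shows that the other half fails for almost all data.

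## 6. Conclusion

For split-complex networks with one hidden layer, one hidden neuron per sample removes all spurious local minima for almost every training set. Every stationary point with positive error is then a strict saddle, and almost every run of the OSCG algorithm either converges to an exact solution or has weights tending to infinity. Slightly narrower split-complex networks, and real networks of any width, have spurious minima on open sets of data. Complex weights thus improve the error surface even when the activation function is bounded and not holomorphic.

We have not determined whether, for a linear output neuron, the weights can tend to infinity from a set of initial vectors of positive measure. The proof also gives no bound on the size of the negative eigenvalues, and it does not cover several hidden layers.
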